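\documentclass[12pt]{article}
\usepackage{times}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\gA}{\mathcal{A}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EOS}{\mathrm{EOS}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Factual Recall Capacity of Transformers via Set Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-layer transformer with random embeddings can recall a table of facts perfectly once either its attention layer or its MLP has about as many parameters as there are facts. Nichani, Lee and Bietti proved this using Hermite tensors, variance computations and hypercontractivity. We give an elementary proof in which both cases come from one mechanism. The table is cut into short row segments and short column segments, and the answer to a query is the only token shared by the two segments through it. Each segment is stored in one vector, and the model adds two of these vectors. Probability enters only through a sub-Gaussian estimate on the embeddings. The proof covers the full theorem, lowers the polylogarithmic overhead in the MLP size to a single logarithm, and also applies to the ReLU activation.
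\end{abstract}

\section{Introduction}

A language model that completes ``The currency of Japan is'' with ``yen'' has read one entry of a table whose rows are subjects and whose columns are relations. Experiments suggest that the size of the table a transformer can hold is proportional to its number of weights~\cite{allen}.

Nichani, Lee and Bietti~\cite{nlb} established this scaling for a task with $S$ subjects and $R$ relations, in which the query is hidden among noise tokens and the embeddings are random. Their main theorem has an attention-only part and an MLP part (Theorems 3 and 4 there, stated formally as Theorems 10 and 11). In both proofs the weights are built from auxiliary random vectors. Each decoding margin is then a random polynomial, whose variance is computed term by term and whose tails are bounded by hypercontractivity. The MLP part also needs Hermite tensors.

Here we prove both parts without these tools. The main observation is that the network never has to identify a single fact. It only has to identify a row segment and a column segment containing that fact. A vector in $\R^d$ can list the answers in a segment of length nearly $d$, so there are only about $SR/d$ segments to recognize, and a few neurons recognize each one exactly. The paper proceeds as follows:
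\begin{itemize}
\item Section~\ref{sec:tools} gives three short lemmas: a vector can store a set, an attention head can act as a lookup table, and translates of a polynomial can form an AND gate.
\item Section~\ref{sec:task} combines them into two theorems with explicit constants, which imply both parts of the theorem of~\cite{nlb}. In the MLP part, the overhead drops from a large power of a logarithm to its first power, and a hypothesis on repeated answers is removed.
\end{itemize}
The proofs are given in full in the appendices. They use no result of~\cite{nlb}, and rely only on two standard facts about a random point of the sphere.

\section{Related Work}

\paragraph{Constructions for factual recall.}
We know of no other proof of the theorem of~\cite{nlb} in its original setting. Huang et al.~\cite{huang} give a short MLP construction, which needs orthogonal embeddings and a width proportional to the number of subject--answer pairs. Ravfogel et al.~\cite{ravfogel} place the facts in the embeddings, which they are free to choose. Dugan et al.~\cite{dugan} and Garcia et al.~\cite{garcia} store $N$ key--value pairs with $O(N\log N)$ parameters. The former interpolate on generic keys, as do Madden and Thrampoulidis~\cite{madden} for scalar outputs. The latter use a gated Hebbian MLP, and pay geometry-dependent factors when the keys are not isotropic. In the present task the keys are sums $x_{sr}=u(s)+u(r)$. These satisfy $x_{sr}+x_{s'r'}=x_{sr'}+x_{s'r}$, so they are neither generic nor independent.

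\paragraph{Additive recall.}
Chughtai et al.~\cite{chughtai} observed that language models add a signal for the attributes of the subject to a signal for the attributes of the relation. Intersecting these two answer sets is the basis of a construction of Ghosal et al.~\cite{ghosal} and of the attention-only construction in~\cite{nlb}. We borrow this idea. Our new step is to apply it to segments of rows and columns, which makes it prove the MLP part as well.

\paragraph{Other ingredients.}
Representing a set by a sum of random vectors is standard in hyperdimensional computing~\cite{thomas}. From~\cite{nlb} we take the division of the vocabulary among the heads, the use of such a sum to filter out noise, and the zero value given to the end-of-sequence token. Letting one large score hold the softmax denominator fixed is similar to the linearization of Giannou et al.~\cite{giannou}. Addressing a memory by several digits resembles product keys~\cite{lample}.

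\section{Codes, Lookup Tables and Gates}\label{sec:tools}

\paragraph{Setup.}
Let $\gV$ be a finite vocabulary containing a token $\EOS$. The embeddings $\varphi(z)$, $z\in\gV$, are independent and uniform on the unit sphere of $\R^d$. Almost surely any $d$ or fewer of them are linearly independent, and we assume this throughout. A \emph{prompt} is a sequence $z_1,\dots,z_T$ of fixed length $T$ in which $\EOS$ occurs exactly once, in the last position. Fix $\delta\in(0,1)$ and put
\[
\ell:=\big\lceil 128\log(4|\gV|^3/\delta)\big\rceil .
\]
The lemmas of this section are proved in Appendix~\ref{app:tools}.

\subsection{Vectors Store Sets}

\begin{definition}
Let $B\subset\gV$ with $1\le |B|\le d/\ell$. A \emph{code} for $B$ is a vector $v(B)\in\R^d$, supported on the first $\ell|B|$ coordinates, such that
\[
\big|\langle v(B),\varphi(z)\rangle-\one(z\in B)\big|<\tfrac14\qquad\text{for all } z\in\gV .
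\]
\end{definition}

\begin{lemma}\label{lem:code}
Fix at most $|\gV|^2$ nonempty subsets of $\gV$, each of size at most $d/\ell$. With probability at least $1-\delta$, all of them have codes.
\end{lemma}

Codes are always used in pairs. The score $\langle v(B)+v(B'),\varphi(z)\rangle$ differs by less than $\frac12$ from $\one(z\in B)+\one(z\in B')$. Hence, with strict inequalities,
\begin{equation}\label{eq:rank}
v(B)+v(B')\ \text{ scores $B\cap B'$ above $B\mathbin{\triangle}B'$, and both above all other tokens.}
\end{equation}
This one property will both filter the noise and decode the answer.

\subsection{Attention Heads are Lookup Tables}

A head of dimension $d_h$ has weights $W_K,W_Q,W_V,W_O\in\R^{d_h\times d}$. On a prompt with embedding matrix $X=(\varphi(z_1),\dots,\varphi(z_T))^\top$, its output is
\begin{equation}\label{eq:head}
W_O^\top W_V\,X^\top\operatorname{softmax}\big(XW_K^\top W_Q\,\varphi(\EOS)\big).
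\end{equation}
The products $W_O^\top W_V$ and $W_K^\top W_Q$ can be any $d\times d$ matrices of rank at most $d_h$. We call a map $u:\gV\to\R^d$ a \emph{lookup table}, and its \emph{rank} is the dimension of the span of its values.

\begin{lemma}\label{lem:head}
Let $B\subset\gV\setminus\{\EOS\}$, and suppose that $B\cup\{\EOS\}$ and $\{\EOS\}$ have codes. Let $u$ be a lookup table of rank at most $d_h$ that vanishes outside $B$. Then there is a family of heads, indexed by $\beta>0$, whose output on every prompt tends to $\sum_{t=1}^T u(z_t)$ as $\beta\to\infty$.
\end{lemma}

\subsection{Neurons are AND Gates}

\begin{lemma}\label{lem:gate}
Let $\sigma$ be a polynomial of degree at least $n\ge1$. There are real numbers $\alpha_0,\dots,\alpha_n$ and $\tau_0,\dots,\tau_n$ such that
\[
\sum_{j=0}^n\alpha_j\,\sigma(p+\tau_j)=\one(p=n)\qquad\text{for } p\in\{0,\dots,n\}.
\]
For $\sigma=\mathrm{ReLU}$, the single term $\sigma(p-n+1)$ has the same values.
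\end{lemma}

\section{Storing a Table of Facts}\label{sec:task}

The task and the architecture are those of~\cite{nlb}.

\subsection{The Task}

The vocabulary consists of $\EOS$ and disjoint sets of subjects $\gS$, relations $\gR$, answers $\gA$ and noise tokens $\gN$. Write $S=|\gS|$ and $R=|\gR|$. The facts are given by a fixed map $a^*:\gS\times\gR\to\gA$. The answers in row $s$ form the set $\gA_s:=a^*(\{s\}\times\gR)$, and those in column $r$ form $\gA_r:=a^*(\gS\times\{r\})$. Let $D:=\max_r|\gA_r|$, so that $D\le S$. We keep the standing assumption of~\cite{nlb}.

\begin{assumption}
The sets $\gA_r$, $r\in\gR$, are pairwise disjoint.
\end{assumption}

In particular $a^*(s,r')\notin\gA_r$ for $r'\ne r$, and therefore
\begin{equation}\label{eq:cross}
\gA_s\cap\gA_r=\{a^*(s,r)\}.
\end{equation}
A prompt is \emph{valid} if its first $T-1$ tokens are one subject $s$, one relation $r$ and otherwise noise, in any order. Its correct continuation is $a^*(s,r)$.

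\subsection{The Model}

The attention layer outputs the sum $x$ of $H$ heads of the form~\eqref{eq:head}. The transformer outputs
\[
F=x+V^\top\sigma(Wx),\qquad V,W\in\R^{m\times d},
\]
with $\sigma$ applied entrywise. Thus attention has $4Hd_hd$ parameters and the MLP has $2md$. The model is \emph{attention-only} if $V=0$. It \emph{solves the task} if, on every valid prompt, $a^*(s,r)$ is the unique maximizer of $\langle F,\varphi(z)\rangle$ over $z\in\gV$. It then has accuracy $100\%$ under every distribution on valid prompts.

\subsection{Intersecting Two Sets Gives Nearly Linear Capacity}

If whole rows and columns have codes, the MLP is not needed.

\begin{theorem}[Attention-only]\label{thm:attn}
Suppose that
\[
d\ge4\ell\max(R,D),\qquad Hd\ge4\ell S,\qquad Hd_h\ge S+\min(R,\ell D).
\]
With probability at least $1-\delta$, some attention-only transformer of size $(d,H,d_h)$ solves the task.
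\end{theorem}

In general we cut rows and columns into segments of length at most $K$.

\begin{theorem}[Attention + MLP]\label{thm:mlp}
Let $k\ge1$ and $K\ge2$ be integers with $S,R\le K^k$, and let $\sigma$ be any polynomial of degree at least $2k-1$. Suppose that
\[
d\ge(4\ell+2k)K,\qquad Hd\ge4\ell(S+R),\qquad Hd_h\ge S+R,\qquad m\ge 8k\,SR/K .
\]
With probability at least $1-\delta$, some transformer of size $(d,H,d_h,m)$ solves the task. The same holds for $\sigma=\mathrm{ReLU}$, with the last condition relaxed to $m\ge4SR/K$.
\end{theorem}

To compare with~\cite{nlb}, we adopt the convention $d_h\le d$ used in their proofs. A head gains nothing from further dimensions, so without this convention a hypothesis on $Hd_h$ would say nothing.

\begin{corollary}\label{cor:main}
Let $d_h\le d$. In each of the following cases, with probability at least $1-\delta$, some transformer of the given size solves the task.
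\begin{enumerate}
\item[(i)] The model is attention-only, $d\ge4\ell\max(R,D)$ and $Hd_h\ge4\ell S$.
\item[(ii)] For some $\epsilon>0$ and $c>2$, we have $d\ge\max(S,R)^\epsilon$, the activation is a polynomial of degree at least $c/\epsilon$, and
\[
d\ge\Lambda^{c/(c-2)},\qquad Hd_h\ge4\ell(S+R),\qquad md\ge8k\Lambda\,SR,
\]
where $k:=\lceil c/(2\epsilon)\rceil$ and $\Lambda:=8\ell+4k$.
\item[(iii)] The activation is ReLU, $d\ge12\ell$, $Hd_h\ge4\ell(S+R)$ and $md\ge48\ell\,SR$.
\end{enumerate}
\end{corollary}

These three results are proved in Appendix~\ref{app:task}.

\paragraph{Remarks.}
Parts (i) and (ii) contain the formal statements of~\cite{nlb}. Put $\lambda:=\log(|\gV|/\delta)\ge1$, so that $\ell=O(\lambda)$. Their Theorem 10 is (i) with $\log^6(|\gV|SR/\delta)$ in place of $\ell$, up to constants. Their Theorem 11 takes a polynomial of degree $C_1/\epsilon$ for a constant $C_1>2$, and assumes $d\ge\max(S,R)^\epsilon$ together with
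\begin{align*}
d&\gtrsim(C_2\lambda/\epsilon)^{C_3/\epsilon},& Hd_h&\gtrsim\lambda(S+R),\\
md&\gtrsim(C_2\lambda)^{C_3/\epsilon}SR,& m&\gtrsim(C_2\lambda)^{C_3/\epsilon}\max_a|(a^*)^{-1}(a)| .
\end{align*}
The degree is at least one, so $\epsilon\le C_1$. With $c=C_1$, and up to constants depending only on $C_1$, part (ii) therefore needs no more than
\[
d\gtrsim(\lambda/\epsilon)^{C_1/(C_1-2)},\qquad Hd_h\gtrsim\lambda(S+R),\qquad md\gtrsim\epsilon^{-2}\lambda\,SR .
\]
These follow from their first three conditions, for instance with $C_2=2C_1$ and $C_3=C_1^2/(C_1-2)$. We need neither their fourth condition nor any assumption on the Hermite coefficients of $\sigma$. Part (iii) covers the activation used in their associative memory experiments, and allows $d$ to be logarithmic.

\paragraph{Proof Sketch.}
By Lemma~\ref{lem:head}, attention can deliver $u(s)+u(r)$ for a lookup table $u$ of our choice. For Theorem~\ref{thm:attn}, take $u(s)=v(\gA_s)$ and $u(r)=v(\gA_r)$, and apply~\eqref{eq:rank} and~\eqref{eq:cross}. For Theorem~\ref{thm:mlp}, let $u$ spell out $s$ and $r$ with $k$ digits each in base $K$. A segment fixes all digits but one, so it is recognized by an AND gate. The gate outputs the code of the answers in its segment. One row gate and one column gate fire, and~\eqref{eq:rank} and~\eqref{eq:cross} apply again. Rows or columns that are too short to need cutting stay in the lookup table, as in Theorem~\ref{thm:attn}.

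\section{Discussion}

The attention and MLP parts of the capacity theorem can be seen as two ways of fetching a pair of set codes. When $S,R>K$, only the output matrix $V$ of our MLP construction depends on the facts, and each fact is held by just two gates. Like the theorem it reproves, our result concerns the existence of real weights. We make no claim about their precision or about gradient descent. It would be interesting to learn whether trained MLPs also group facts into overlapping sets and decode by intersection.

\appendix

\section{Proofs for Section~\ref{sec:tools}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Fix one of the sets $B$ and let $L=\ell|B|$. Write the projection of $\varphi(z)$ onto the first $L$ coordinates as $\rho_z\theta_z$, where $\rho_z$ is its length. By rotation invariance, $\theta_z$ is uniform on the unit sphere of $\R^L$ and independent of $\rho_z$. Set $v(B):=\sum_{b\in B}\theta_b/\rho_b$. Then
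\[
\langle v(B),\varphi(z)\rangle-\one(z\in B)=\sum_{b\in B\setminus\{z\}}\frac{\rho_z}{\rho_b}\langle\theta_b,\theta_z\rangle .
\]
By Lemma~\ref{lem:sphere}(a), all ratios $\rho_z/\rho_b$ are at most $2$, except with probability $2|\gV|e^{-L/11}$. Condition on such lengths and on $\theta_z$. The summands are independent, so by Lemma~\ref{lem:sphere}(b) the sum is sub-Gaussian with variance proxy $4|B|/L=4/\ell$. By the Chernoff bound, its absolute value reaches $\frac14$ with probability at most $2e^{-\ell/128}$. Summing over $z$, we find that $v(B)$ fails to be a code with probability at most $4|\gV|e^{-\ell/128}\le\delta/|\gV|^2$. Now sum over the sets $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:head}]
Let $g:=v(B\cup\{\EOS\})+v(\{\EOS\})$ and $\kappa(z):=\langle g,\varphi(z)-\varphi(\EOS)\rangle$. By~\eqref{eq:rank}, $\kappa$ is negative except at $\EOS$, and $\kappa(z)<\kappa(b)$ whenever $b\in B$ and $z\notin B\cup\{\EOS\}$. By linear independence, there are vectors $\psi_b$, $b\in B$, with $\langle\psi_b,\varphi(z)\rangle=\one(z=b)$ for $z\in B\cup\{\EOS\}$. Set
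\[
W_K^\top W_Q=\beta\,g\,\varphi(\EOS)^\top,\qquad W_O^\top W_V=\sum_{b\in B}e^{-\beta\kappa(b)}\,u(b)\,\psi_b^\top .
\]
Both matrices have rank at most $d_h$. The output of the head is
\[
\frac{\sum_{t}\sum_{b\in B}e^{\beta(\kappa(z_t)-\kappa(b))}\langle\psi_b,\varphi(z_t)\rangle\,u(b)}{\sum_t e^{\beta\kappa(z_t)}} .
\]
The denominator tends to $1$, since $\EOS$ occurs once. In the numerator, a position with $z_t\in B\cup\{\EOS\}$ contributes exactly $u(z_t)$. The contribution of any other position tends to $0=u(z_t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
The operator $f(p)\mapsto f(p+1)-f(p)$ lowers the degree of a nonconstant polynomial by exactly one. So the span of the translates of $\sigma$ contains a polynomial of each degree $0,\dots,n$, and hence all polynomials of degree at most $n$. Restricted to $\{0,\dots,n\}$, the translates therefore span $\R^{n+1}$. Choose $n+1$ of them that form a basis. The ReLU claim is immediate.
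\end{proof}

\section{Proofs for Section~\ref{sec:task}}\label{app:task}

Solving the task amounts to finitely many strict inequalities, each continuous in the attention output. It is therefore enough to check them for the limit outputs of Lemma~\ref{lem:head}, since they then hold for all large finite $\beta$.

\subsection{Storing Whole Rows and Columns}

\begin{proof}[Proof of Theorem~\ref{thm:attn}]
Deal the subjects cyclically to the $H$ heads, and let $B_h$ consist of $\gR$ and the subjects dealt to head $h$. Then $|B_h|+1\le S/H+R+2\le d/\ell$. Apply Lemma~\ref{lem:code} to the sets $\gA_s$, $\gA_r$, $B_h\cup\{\EOS\}$ and $\{\EOS\}$, of which at most $2S+R+2\le|\gV|^2$ are distinct.

Let $u(s):=v(\gA_s)$ and $u(r):=v(\gA_r)$, with $u=0$ on all other tokens. The $R$ vectors $u(r)$ lie in the first $\ell D$ coordinates, so they span at most $n:=\min(R,\ell D)$ dimensions. Thus $u$ is a sum of $S+n\le Hd_h$ tables of rank at most one: one supported on each subject, and $n$ supported on $\gR$. Give each subject's table to its head, and continue the cyclic deal with the other $n$. Head $h$ receives at most $d_h$ tables, all vanishing outside $B_h$, so Lemma~\ref{lem:head} applies to their sum.

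On a valid prompt, the limit output of the layer is $v(\gA_s)+v(\gA_r)$. By~\eqref{eq:rank} and~\eqref{eq:cross}, its unique top-scoring token is $a^*(s,r)$.
\end{proof}

\subsection{Storing Segments}

\begin{proof}[Proof of Theorem~\ref{thm:mlp}]
\emph{Segments.} Number the subjects from $0$ to $S-1$ and the relations from $0$ to $R-1$, each with $k$ digits in base $K$. A pair $(s,r)$ is then a string of $2k$ digits. Group the pairs into \emph{row segments} by fixing every digit except the last digit of $r$. Separately, group them into \emph{column segments} by fixing every digit except the last digit of $s$. There are $S\lceil R/K\rceil$ row segments and $R\lceil S/K\rceil$ column segments, each of size at most $K\le d/\ell$.

Also split $\gS\cup\gR$ into $H$ possibly empty blocks $B_h$ of size at most $\lceil(S+R)/H\rceil$. Then $|B_h|\le d_h$ and $|B_h|+1\le d/(4\ell)+2\le d/\ell$. Apply Lemma~\ref{lem:code} to the answer sets $a^*(I)$ of all segments $I$, to the sets $B_h\cup\{\EOS\}$, and to $\{\EOS\}$. At most $2SR+S+R+1\le|\gV|^2$ of these are distinct. Write $v_I:=v(a^*(I))$.

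If $I$ and $J$ are the row and column segments through $(s,r)$, then $a^*(I)\subset\gA_s$ and $a^*(J)\subset\gA_r$, and both sets contain $a^*(s,r)$. By~\eqref{eq:rank} and~\eqref{eq:cross},
\begin{equation}\label{eq:decode}
a^*(s,r)\ \text{ is the unique top-scoring token of }\ v_I+v_J .
\end{equation}
It remains to make the model output this sum, up to a small error.

\emph{Attention.} If $R\le K$, each row is a single segment, and we put $y(s):=v_{\{s\}\times\gR}$. If $R>K$, we put $y(s):=0$ and assign the row segments, which number at most $2SR/K$, to the MLP. Treat the columns in the same way to define $y(r)$. In total, at most $4SR/K$ segments are assigned to the MLP.

The vectors $v_I$ lie in the first $\ell K$ coordinates, so the last $2kK$ coordinates are free. Split these into $2k$ groups of size $K$. Let $e(s)$ hold the one-hot encodings of the digits of $s$ in the first $k$ groups, and let $e(r)$ hold those of $r$ in the other $k$. For $\eta>0$, set $u(z):=y(z)+\eta\,e(z)$ on $\gS\cup\gR$ and $u=0$ elsewhere. Apply Lemma~\ref{lem:head} to the part of $u$ supported on each $B_h$. On a valid prompt, the limit output of the layer is
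\[
x=y(s)+y(r)+\eta\,\big(e(s)+e(r)\big).
\]

\emph{MLP.} For a segment $I$, let $w_I$ be the indicator vector of the $2k-1$ coordinates that encode its fixed digits. Then $\langle w_I,x\rangle/\eta$ counts how many of these digits $(s,r)$ matches, and equals $2k-1$ exactly when $(s,r)\in I$. Let $o$ be the indicator vector of the first group, so that $\langle o,x\rangle/\eta=1$. Take $\alpha_j,\tau_j$ from Lemma~\ref{lem:gate} with $n=2k-1$. For each segment $I$ assigned to the MLP and each $j$, create a neuron whose rows in $W$ and $V$ are
\[
(w_I+\tau_j\,o)/\eta\qquad\text{and}\qquad\alpha_j\,v_I .
\]
Together, the neurons of $I$ output $\one((s,r)\in I)\,v_I$. Each segment uses $2k$ neurons, or one for ReLU, so the width $m$ suffices. Set the remaining rows to zero.

Now let $I$ and $J$ be the row and column segments through $(s,r)$. Each of $v_I$ and $v_J$ is supplied exactly once, either by $y$ or by the MLP. Hence
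\[
x+V^\top\sigma(Wx)=v_I+v_J+\eta\,\big(e(s)+e(r)\big).
\]
By~\eqref{eq:decode}, all $SR$ pairs are decoded correctly once $\eta$ is small enough. Fix such an $\eta$, and then take $\beta$ large.
\end{proof}

\subsection{Choosing the Parameters}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In all three cases $Hd\ge Hd_h$, which gives the condition on $Hd$.

(i) Since $D\le S$, we have $S+\ell D\le4\ell S\le Hd_h$, and Theorem~\ref{thm:attn} applies.

(ii) Let $q\ge c/\epsilon$ be the degree of $\sigma$. Then $k\le\lceil q/2\rceil$, so $2k-1\le q$. Take $K:=\lfloor2d/\Lambda\rfloor$, so that $(4\ell+2k)K\le d$. From $\Lambda\le d^{1-2/c}$ we get $K\ge2$ and $K\ge d/\Lambda\ge d^{2/c}$. Therefore $K^k\ge d^{1/\epsilon}\ge\max(S,R)$ and $8kSR/K\le8k\Lambda SR/d\le m$, and Theorem~\ref{thm:mlp} applies.

(iii) Take $k:=\ell$ and $K:=\lfloor d/(6\ell)\rfloor\ge\max(2,d/(12\ell))$. Then $K^k\ge2^\ell\ge|\gV|$ and $4SR/K\le48\ell SR/d\le m$, and Theorem~\ref{thm:mlp} applies.
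\end{proof}

\section{Standard Facts about the Sphere}

\begin{lemma}\label{lem:sphere}
Let $1\le L\le d$.
\begin{enumerate}
\item[(a)] Let $\rho$ be the length of the projection of a uniform unit vector of $\R^d$ onto its first $L$ coordinates. Then $L/(2d)\le\rho^2\le2L/d$, except with probability at most $2e^{-L/11}$.
\item[(b)] Let $\theta$ be a uniform unit vector of $\R^L$ and $w$ a fixed unit vector. Then $\mathbb{E}\,e^{t\langle\theta,w\rangle}\le e^{t^2/(2L)}$ for all real $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is trivial for $L=d$. For $L<d$, Lemma 2.2 of~\cite{dg} bounds $\mathbb{P}(\rho^2\le\gamma L/d)$ for $\gamma<1$, and $\mathbb{P}(\rho^2\ge\gamma L/d)$ for $\gamma>1$, by $\exp\big(\frac L2(1-\gamma+\log\gamma)\big)$. Take $\gamma=\frac12$ and $\gamma=2$.

For (b), the odd moments of $\langle\theta,w\rangle$ vanish. Its moment of order $2j$ is
\[
\frac{(2j-1)!!}{L(L+2)\cdots(L+2j-2)}\le\frac{(2j-1)!!}{L^j},
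\]
and the right side is the corresponding moment of a centered Gaussian of variance $1/L$.
\end{proof}

\end{document}
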